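# A Short Proof of the Minimax Rates for Dual Spectral Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor has dual spectral sparsity if, after an orthogonal transform along its third mode, few frontal slices matter and each of them has low rank. Wang et al. (2026) gave the minimax rates for estimating such tensors in Gaussian noise, under both hard constraints and $\ell_p$-Schatten-$q$ constraints. Their proof combines nested codes, Fano's inequality, entropy numbers of Schatten classes, a vector-valued Schütt theorem, and chaining. We derive the same rates from two short lemmas: an explicit Bayes risk bound for one spike, and an oracle inequality for one matrix. Beyond elementary arguments, we use only Gaussian concentration and the expected norm of a Gaussian matrix. The proof needs weaker nondegeneracy conditions, and its estimator costs one singular value decomposition per slice. The same lemmas determine the minimax risk at every radius up to absolute constants.

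## 1. Introduction

Many multi-way signals become simpler after a linear transform along one mode. The t-SVD framework exploits this by treating the transformed frontal slices, called frequencies, as separate matrices (Kernfeld et al., 2015).

**Dual Spectral Sparsity.** Wang et al. (2026) study tensors that are both sparse across frequencies and of low rank within each frequency. Their main result, Theorem 4.2, gives the minimax risk over a hard and a soft class of such tensors. Following Li et al. (2024), they prove it by packing and covering the whole parameter space. Most of the work arises because the metric entropy couples the two levels of structure.

**Main Research Questions.** The noise is independent across slices, and the loss is a sum over slices. This suggests three questions:

**RQ1 (Lower bounds):** *Can independent priors replace the packing construction?*

**RQ2 (Upper bounds):** *Can an optimal estimator be defined and analyzed one slice at a time?*

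**RQ3 (Scope):** *What is the risk outside the nondegenerate regime?*

**Contributions.**

- **One spike (RQ1):** A second moment calculation shows that a weak spike with random sign and position cannot be estimated. Independent copies of it give every lower bound (Lemma B.1).
- **One slice (RQ2):** We shrink the singular values of a slice and then shrink its Frobenius norm. One oracle inequality for this map gives every upper bound (Lemma B.2).
- **Every radius (RQ3):** A short additional argument, not needed for the main theorem, gives the soft rate with no nondegeneracy condition (Proposition 3.3).

Section 2 fixes notation, Section 3 states the results, Section 4 defines the estimator, and Section 5 concludes. Appendix A discusses prior work. Appendices B and C contain the complete proof of the main theorem, and Appendix D treats RQ3.

## 2. Notations and Preliminaries

**Notations.** Write $[d]=\{1,\dots,d\}$, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The singular values of $A\in\mathbb R^{d\times d}$ are $\sigma_1(A)\ge\dots\ge\sigma_d(A)$. We set $\|A\|_{\rm spec}=\sigma_1(A)$ and $\|A\|_{S_q}=(\sum_j\sigma_j(A)^q)^{1/q}$. If $0<q\le1$ and $\operatorname{rank}A\le r$, monotonicity of $\ell_q$ norms and Hölder's inequality give

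$$\|A\|_{\rm F}\le\|A\|_{S_q}\le r^{1/q-1/2}\|A\|_{\rm F}.\tag{1}$$

**The Transform.** Fix an orthogonal matrix $\mathbf M\in\mathbb R^{m\times m}$. For $\underline{\mathbf L}\in\mathbb R^{d\times d\times m}$, let $M(\underline{\mathbf L})$ be the result of applying $\mathbf M$ along the third mode. Its frontal slices are $M(\underline{\mathbf L})_k$, $k\in[m]$.

**Two Gaussian Facts.** Let $G\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1)$ entries.

- **(G1)** $\mathbb E\|G\|_{\rm spec}\le2\sqrt d$ (Gordon's bound; see Vershynin, 2012, Theorem 5.32).
- **(G2)** If $K$ is closed and $\mathbb P(G\in K)\ge\frac12$, then $\mathbb P(\operatorname{dist}_{\rm F}(G,K)>x)\le e^{-x^2/2}$ for all $x\ge0$ (Gaussian concentration; Borell, 1975).

## 3. Estimation under Dual Spectral Sparsity

### 3.1. Gaussian Location Model

We observe $\underline{\mathbf Y}_i=\underline{\mathbf L}^*+\underline{\mathbf E}_i$ for $i\in[n]$, where all noise entries are independent $\mathcal N(0,\sigma^2)$. The unknown tensor belongs to one of two classes.

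**A1.** *Hard class.* For $s\in[m]$ and $r\in[d]$, the class $\mathbf T_{0,0}(s,r)$ consists of tensors with at most $s$ nonzero transformed slices, each of rank at most $r$.

**A2.** *Soft class.* For $p,q\in(0,1]$ and $R>0$,

$$\mathbf T_{p,q}(R)=\Big\{\underline{\mathbf L}:\sum_{k=1}^m\|M(\underline{\mathbf L})_k\|_{S_q}^p\le R\Big\}.$$

### 3.2. Minimax Risk over Dual Spectral Sparsity

The minimax risk of a class is $\mathfrak M(\mathbf T)=\inf_{\hat{\underline{\mathbf L}}}\sup_{\underline{\mathbf L}^*\in\mathbf T}\mathbb E\|\hat{\underline{\mathbf L}}-\underline{\mathbf L}^*\|_{\rm F}^2$. For the soft class, put

$$\rho=\frac{\sqrt n\,R^{1/p}}{\sigma},\qquad a=\frac{\rho}{\sqrt d},\qquad b=\frac{\rho}{\sqrt{\log m}}\quad(m\ge2).$$

The nondegeneracy conditions of Wang et al. (2026, Eq. (16)), with a misprint corrected as explained in Remark 3.2, are

$$\log m<a^p\le\frac m{\log m},\qquad\log m<b^p\le\frac m{\log m},\qquad c_1d<a^q<C_1d.\tag{2}$$

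We need only the following, for some constant $\kappa\ge1$:

$$\tfrac12\le a^p\le2m,\qquad b^p\ge\tfrac12,\qquad a^q\le\kappa d.\tag{3}$$

Since $\log m>\frac12$, condition (2) implies (3) with $\kappa=\max(1,C_1)$.

**Theorem 3.1** (Minimax rates; Wang et al., 2026, Theorem 4.2).

**I.** *For all $s\in[m]$ and $r\in[d]$, with absolute constants,*

$$\mathfrak M(\mathbf T_{0,0}(s,r))\asymp\frac{\sigma^2}n\Big(s\log\frac{em}s+srd\Big).$$

**II.** *Under (3), with constants depending only on $p,q,\kappa$,*

$$\mathfrak M(\mathbf T_{p,q}(R))\asymp\begin{cases}
R\big(\frac{d\sigma^2}n\big)^{\frac{2-p}2}+R\big(\frac{\sigma^2\log m}n\big)^{\frac{2-p}2},&p>q,\\[1mm]
R^{\frac qp}\big(\frac{d\sigma^2}n\big)^{\frac{2-q}2}+R\big(\frac{\sigma^2\log m}n\big)^{\frac{2-p}2},&p\le q,\ m>d^2,\\[1mm]
R^{\frac qp}\big(\frac{d\sigma^2}n\big)^{\frac{2-q}2},&p\le q,\ m\le d^2.
\end{cases}$$

*Remark 3.2* (Reading the original statement). The third condition in (2) is printed with $R^{q/(\sigma^2p)}(n/d)^{q/2}$ in place of $a^q=R^{q/p}(n/(\sigma^2d))^{q/2}$. The two agree when $\sigma=1$. Appendix D.2 shows that Part II would be false with $\sigma^2$ in the exponent. It also shows that the constants in Part II must depend on the exponents, as the constants in the original entropy estimates do.

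For $s\in[m]$ and $r\in[d]$, define

$$F(s,r)=\min\Big\{\rho^2s^{1-2/p}r^{1-2/q},\ \ srd+s\log\frac{em}s\Big\}.\tag{4}$$

The first entry is the energy that the soft constraint allows on $s$ slices with $r$ equal singular values each. The second is the hard rate for that shape.

**Proposition 3.3** (Every radius). *For all $d,m,n\ge1$, $p,q\in(0,1]$ and $R,\sigma>0$, with absolute constants,*

$$\mathfrak M(\mathbf T_{p,q}(R))\asymp\frac{\sigma^2}n\max_{s\in[m],\,r\in[d]}F(s,r).$$

## 4. Shrinkage for Dual Spectral Sparsity

**Reduction to Slices.** The sample mean is sufficient, and $M$ preserves both the Frobenius norm and the law of the noise. Transforming the sample mean and multiplying by $\sqrt n/\sigma$ gives the equivalent model

$$Y_k=A_k+G_k,\qquad k\in[m],\tag{5}$$

where the $G_k$ are independent standard Gaussian matrices. The hard constraint is unchanged, and the soft constraint becomes $\sum_k\|A_k\|_{S_q}^p\le\rho^p$. We write $\mathfrak R=(n/\sigma^2)\mathfrak M$ for the minimax risk in (5).

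**The Estimator.** Fix $t>0$, and set $\lambda=4\sqrt d$ and $\tau=\sqrt{2t}$. For a matrix with SVD $X=\sum_j\sigma_j\mathbf u_j\mathbf v_j^\top$, define

$$\mathcal S(X)=\sum_j(\sigma_j-\lambda)_+\mathbf u_j\mathbf v_j^\top,\qquad\Phi_t(X)=\Big(1-\frac\tau{\|\mathcal S(X)\|_{\rm F}}\Big)_+\mathcal S(X),\tag{6}$$

with $\Phi_t(X)=0$ if $\mathcal S(X)=0$. We estimate $A_k$ by $\Phi_t(Y_k)$.

The noise that survives the first step has a Frobenius norm with a Gaussian tail that does not depend on $d$. The second step therefore faces, in effect, a scalar sparse-means problem. This is why the logarithm is paid once per active slice and is not multiplied by the rank.

Part I is attained with $t=\log(em/s)$. Part II is attained with $t=\log m$, which requires no knowledge of $p$, $q$ or $R$. Wang et al. (2026, Appendix C.5) suggest a statistical–computational gap for these rates. Since (6) needs only $m$ SVDs, there is no such gap in this model at the level of rates.

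## 5. Conclusion

The minimax rates for dual spectral sparsity follow from one Bayes calculation and one matrix oracle inequality. No entropy estimate for the parameter space is needed.

**Limitations and Open Questions.** The argument relies on direct observation of every slice, so it does not cover tensor completion. It also does not analyze the nonconvex $\ell_p(S_q)$ solver of Wang et al. Our estimator uses the noise level, and its constants are not optimized.

---

# Appendix

## A. Comparison with Prior Work

### A.1. Relation to the Existing Proof

The only earlier proof of Theorem 3.1 that we know is that of Wang et al. (2026). It adapts the analysis of $\ell_u(\ell_q)$ balls by Li et al. (2024).

| Step | Wang et al. (2026) | This paper |
|---|---|---|
| Hard, lower | Three Gilbert–Varshamov codes; Fano's inequality | Lemma B.1, used twice |
| Hard, upper | Covering numbers; an empirical process bound; peeling | Lemma B.2 with $B=A$ |
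| Soft, lower | Hard subclasses; Fano's inequality; a linear program | Hard subclasses; three substitutions |
| Soft, upper | Schatten entropy numbers (Hinrichs et al., 2017); a vector-valued Schütt theorem (Edmunds & Netrusov, 2014); chaining; peeling | Lemma B.2 with $B$ zero or a truncated SVD |

We take from those two papers the idea of embedding hard classes in the soft class, together with the extremal choices of $(s,r)$. We use none of their lemmas.

### A.2. Sources of the Ingredients

**Two-Level Shrinkage.** The map (6) is the matrix analogue of the proximal map of the sparse group lasso (Simon et al., 2013). Cai et al. (2022) proved optimal rates for that method under hard vector sparsity. Abramovich & Grinshtein (2013) treat the corresponding normal means problem with complexity penalties. Singular value thresholding and its nonexpansiveness are standard (Cai et al., 2010; Ma et al., 2011). Oracle inequalities for a single low-rank matrix appear in Candès & Plan (2011) and Koltchinskii et al. (2011).

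**From Oracle Inequalities to Soft Sparsity.** This passage goes back to Donoho and Johnstone; see Johnstone (2019). Recently, Neykov (2026) used sparse projections to estimate over symmetric norm balls within a logarithmic factor. That result uses entropy numbers and does not cover the present classes.

**Bayes Lower Bounds.** Independent signs underlie Assouad's method, and independent blocks with one spike each are classical (Johnstone, 2019). Bounding an estimator's correlation with the signal through a second moment under pure noise is an idea used by Banks et al. (2018).

Our contribution is to combine these ideas into a short proof of the theorem and of Proposition 3.3.

## B. Two Lemmas

**Lemma B.1** (Independent spikes). *In model (5), choose $J$ disjoint blocks of $N$ entries each, and let $0<\mu^2\le\log(1+N)$. Let $\Theta$ consist of the arrays that have exactly one entry $\pm\mu$ in each block and vanish elsewhere. Then $\mathfrak R(\Theta)\ge J\mu^2/8$.*

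*Proof.* The minimax risk is at least the Bayes risk under the uniform prior on $\Theta$. The blocks are independent under this prior, so their Bayes risks add. It suffices to treat one block: $y=\theta+g$, with $\theta$ uniform on $\{\pm\mu e_1,\dots,\pm\mu e_N\}$ and $g\sim\mathcal N(0,I_N)$.

The posterior mean $v(y)$ satisfies $\|v\|_2\le\mu$ and has risk $\mu^2-\mathbb E\langle v(y),\theta\rangle$. Changing measure to pure noise gives $\mathbb E\langle v(y),\theta\rangle=\mathbb E\langle v(g),w(g)\rangle$, where

$$w(g)=\mathbb E_\theta\big[\theta e^{\langle\theta,g\rangle-\mu^2/2}\big]=\frac\mu Ne^{-\mu^2/2}\big(\sinh(\mu g_j)\big)_{j\in[N]}.$$

Since $\mathbb E\sinh^2(\mu g_j)=(e^{2\mu^2}-1)/2$,

$$\mathbb E\|w(g)\|_2^2=\mu^2\,\frac{\sinh(\mu^2)}N\le\mu^2\,\frac{N+2}{2(N+1)}\le\frac34\mu^2.$$

By Cauchy–Schwarz, the Bayes risk of the block is at least $(1-\sqrt3/2)\mu^2\ge\mu^2/8$. $\square$

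For a matrix $A$, define

$$\operatorname{cost}_t(A)=\inf_B\Big\{\|A-B\|_{\rm F}^2+d\operatorname{rank}B+t\,\mathbb I(B\ne0)\Big\}.$$

**Lemma B.2** (One slice). *For every $A\in\mathbb R^{d\times d}$ and $t>0$,*

$$\mathbb E\|\Phi_t(A+G)-A\|_{\rm F}^2\le512\operatorname{cost}_t(A)+8e^{-t}.$$

*Proof.* Let $K=\{Z:\|Z\|_{\rm spec}\le\lambda\}$ and $\mathcal P(X)=X-\mathcal S(X)$. Note that $\mathcal P(X)\in K$.

**Step 1: $\mathcal S$ is 1-Lipschitz in the Frobenius norm.** For $Z\in K$,

$$\langle\mathcal S(X),Z\rangle\le\lambda\sum_j(\sigma_j(X)-\lambda)_+=\langle\mathcal S(X),\mathcal P(X)\rangle.$$

Take $Z=\mathcal P(X')$, exchange $X$ and $X'$, and add. This gives $\langle\mathcal S(X)-\mathcal S(X'),\mathcal P(X)-\mathcal P(X')\rangle\ge0$. The two differences sum to $X-X'$, so each has norm at most $\|X-X'\|_{\rm F}$.

**Step 2: The surviving noise is small.** Let $h=\|\mathcal S(G)\|_{\rm F}$. Since $\mathcal S$ vanishes on $K$, Step 1 gives $h\le\operatorname{dist}_{\rm F}(G,K)$. By (G1) and Markov's inequality, $\mathbb P(G\in K)\ge\frac12$. Hence (G2) gives

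$$\mathbb E(h-\tau)_+^2\le\int_0^\infty2x\,e^{-(\tau+x)^2/2}\,dx\le2e^{-\tau^2/2}=2e^{-t}.\tag{7}$$

**Step 3: A deterministic error bound.** Let $B$ be any matrix and $r$ its rank. Put $Y=A+G$ and $U=\mathcal P(G)$. The matrix $B+U$ is within $\lambda$ of a rank-$r$ matrix in spectral norm, so at most $r$ of its singular values exceed $\lambda$. Therefore

$$\mathcal S(B+U)-B=U-\mathcal P(B+U)$$

has rank at most $2r$ (from the left side) and spectral norm at most $2\lambda$ (from the right side). Since $Y-(B+U)=A-B+\mathcal S(G)$, Step 1 gives

$$\|\mathcal S(Y)-B\|_{\rm F}\le\|A-B\|_{\rm F}+h+2\lambda\sqrt{2r}.$$

If $B=0$, it follows that $\|\Phi_t(Y)\|_{\rm F}=(\|\mathcal S(Y)\|_{\rm F}-\tau)_+\le\|A\|_{\rm F}+(h-\tau)_+$. If $B\ne0$, use $\|\Phi_t(Y)-\mathcal S(Y)\|_{\rm F}\le\tau$ and $h\le\tau+(h-\tau)_+$. In both cases,

$$\|\Phi_t(Y)-A\|_{\rm F}\le2\|A-B\|_{\rm F}+2\lambda\sqrt{2r}+2\tau\,\mathbb I(B\ne0)+(h-\tau)_+.$$

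Square, apply Cauchy–Schwarz to the four terms, and use (7). The risk is at most

$$16\|A-B\|_{\rm F}^2+512\,dr+32\,t\,\mathbb I(B\ne0)+8e^{-t}.\qquad\square$$

## C. Proof of Theorem 3.1

We work in model (5) throughout.

### C.1. Lower Bound for the Hard Class

For $\eta>0$, let $\mathbf H(s,r,\eta)$ be the subset of $\mathbf T_{0,0}(s,r)$ on which $\|A_k\|_{\rm F}^2\le\eta$ for all $k$. Apply Lemma B.1 to two subsets of it.

- *Unknown entries.* Use the $srd$ entries in the first $r$ columns of the first $s$ slices as blocks of size $N=1$. Take $\mu^2=\frac\eta{rd}\wedge\log2$. The resulting bound is $\frac s8(\eta\wedge rd\log2)$.
- *Unknown frequencies.* From the $(1,1)$ entries of the $m$ slices, form $s$ blocks of size $N=\lfloor m/s\rfloor$. Take $\mu^2=\eta\wedge\frac13\log\frac{em}s$, which is allowed because $(1+N)^3\ge4m/s$. The resulting bound is $\frac s8\big(\eta\wedge\frac13\log\frac{em}s\big)$.

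The larger of the two bounds gives

$$\mathfrak R(\mathbf H(s,r,\eta))\ge\frac1{48}\min\Big\{s\eta,\ srd+s\log\frac{em}s\Big\}.\tag{8}$$

Taking $\eta$ large proves the lower bound in Part I.

### C.2. Upper Bound for the Hard Class

Let $t=\log(em/s)$. Choosing $B=A_k$ in each slice gives $\sum_k\operatorname{cost}_t(A_k)\le s(rd+t)$. By Lemma B.2,

$$\mathfrak R(\mathbf T_{0,0}(s,r))\le512\,s(rd+t)+\frac{8s}e\le515\Big(srd+s\log\frac{em}s\Big).$$

This proves Part I.

### C.3. The Soft Class

Here implicit constants depend only on $p,q,\kappa$. Put $u=\max(p,q)$. We show that

$$\mathfrak R(\mathbf T_{p,q}(R))\asymp\Psi:=d\,a^u+b^p\log m.\tag{9}$$

Multiplying by $\sigma^2/n$ gives the first two cases of Part II. Since $a\ge2^{-1/p}$ by (3),

$$\log m\le d\quad\Longrightarrow\quad b^p\log m=\rho^p(\log m)^{1-p/2}\le d\,a^p\lesssim d\,a^u.\tag{10}$$

If $m\le d^2$, then $\log m\le2\log d\le d$, so (9) also gives the third case.

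**Lower bound.** By (1), the soft class contains $\mathbf H(s,r,\eta)$ with $\eta=\rho^2s^{-2/p}r^{1-2/q}$. Thus (8) gives

$$\mathfrak R(\mathbf T_{p,q}(R))\ge F(s,r)/48\qquad\text{for all }s\in[m],\ r\in[d].\tag{11}$$

We substitute into (4), using (3) and $\rho^2=da^2=b^2\log m$.

- Take $r=1$ and $s=\lceil a^p\rceil\wedge m\asymp a^p$. Then $F(s,r)\gtrsim d\,a^p$.
- Take $s=1$ and $r=\lceil a^q\rceil\wedge d\asymp a^q$. Then $F(s,r)\gtrsim d\,a^q$.
- If $\log m>d$, take $r=1$ and $s=\lceil b^p\rceil\wedge m$. Here $b^p\le a^p\le(\kappa\log m)^{p/q}\lesssim\sqrt m$. Hence $s\asymp b^p$ and $\log(em/s)\gtrsim\log m$, so $F(s,r)\gtrsim b^p\log m$.

The first two choices give the term $d\,a^u$. The term $b^p\log m$ comes from the third choice if $\log m>d$, and from (10) otherwise.

**Upper bound.** We use the inequality $y^2\wedge z\le y^\beta z^{1-\beta/2}$, valid for $y\ge0$, $z>0$ and $0<\beta\le2$.

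Fix a slice $A$ and let $x=\|A\|_{S_q}$. The choice $B=0$ gives $\operatorname{cost}_t(A)\le x^2$. Keeping only the singular values above $\sqrt d$ gives

$$\operatorname{cost}_t(A)\le t+\sum_j\big(\sigma_j(A)^2\wedge d\big)\le t+d^{1-q/2}x^q.$$

Combine the two bounds, writing $y=x/\sqrt d$ and using $q\le u\le2$:

$$\operatorname{cost}_t(A)\le(x^2\wedge t)+d\,(y^2\wedge y^q)\le t^{1-p/2}x^p+d^{1-u/2}x^u.$$

The numbers $x_k=\|A_k\|_{S_q}$ satisfy $\sum_kx_k^p\le\rho^p$. Since $u\ge p$, they also satisfy $\sum_kx_k^u\le\rho^u$. Summing Lemma B.2 over the slices gives, for every $t>0$,

$$\mathfrak R(\mathbf T_{p,q}(R))\le512\big(d\,a^u+\rho^pt^{1-p/2}\big)+8me^{-t}.\tag{12}$$

For $t=\log m$ the right side is $512\Psi+8$, and $\Psi\ge\frac12\log2$ by (3). This proves (9) and completes the proof of Theorem 3.1. $\square$

## D. Beyond the Nondegenerate Regime

Inequalities (11) and (12) were derived without (3), so both remain available here.

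### D.1. Proof of Proposition 3.3

Let $Q=\max_{s,r}F(s,r)$. The lower bound is (11). For the upper bound, set $t=\log\big(em/(m\wedge Q)\big)$, so that $me^{-t}\le Q/e$. We claim that for every $s\in[m]$,

$$\|A\|_{S_q}^p\le\rho^p/s\quad\Longrightarrow\quad\operatorname{cost}_t(A)\le2Q/s.\tag{13}$$

Let $r$ be the largest element of $[d]$ with $srd+s\log(em/s)\le Q$, or $r=0$ if there is none. Let $B$ be the SVD of $A$ truncated after $r$ terms.

If $r\ge1$, then $s\le m\wedge Q$, so $t\le\log(em/s)$. Therefore $d\operatorname{rank}B+t\,\mathbb I(B\ne0)\le Q/s$. This also holds when $r=0$.

If $r=d$, then $B=A$. Otherwise the second entry of $F(s,r+1)$ exceeds $Q$, so its first entry is at most $Q$. Using $(r+1)\sigma_{r+1}(A)^q\le\|A\|_{S_q}^q$, as in Stechkin's classical tail estimate,

$$\|A-B\|_{\rm F}^2\le\sigma_{r+1}(A)^{2-q}\|A\|_{S_q}^q\le(r+1)^{1-2/q}\rho^2s^{-2/p}\le Q/s.$$

This proves (13).

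Apply (13) to $A_k$ with $s_k=m\wedge\lfloor\rho^p/x_k^p\rfloor$, where $x_k=\|A_k\|_{S_q}$ and $s_k=m$ if $x_k=0$. Since $1/s_k\le1/m+2x_k^p/\rho^p$, we have $\sum_k1/s_k\le3$. By Lemma B.2, the risk is at most $512\cdot6Q+8Q/e\le3075\,Q$. $\square$

### D.2. Justification of Remark 3.2

Fix $n$, fix $d$ with $C_1d>1$, and take $p=1$ and $\rho=m/(\log m)^{3/2}$ with $m\to\infty$. The first two conditions in (2) hold for large $m$. Inequality (12) with $t=2\log\log m$ gives, uniformly in $q$,

$$\mathfrak R(\mathbf T_{1,q}(R))=O\big(\rho\sqrt{\log\log m}\big),\qquad\text{whereas}\qquad\Psi\ge\rho\sqrt{\log m}.$$

Thus $\mathfrak R/\Psi\to0$. This has two consequences.

*The constants must depend on the exponents.* Since $a\to\infty$, we can choose $q=q_m\in(0,1)$ with $c_1d<a^q<C_1d$. Then all of (2) holds, so no lower constant in Part II works for all $q$.

*The printed condition needs correcting.* Fix $q=\frac12$ and vary $\sigma$, with $R=\rho\sigma/\sqrt n$. This changes neither $\mathfrak R$ nor $\Psi$. The printed quantity $R^{q/\sigma^2}(n/d)^{q/2}$ tends to $0$ as $\sigma\to0$. At $\sigma=1$ it equals $a^q$, which exceeds $C_1d$ for large $m$. By continuity it lies in $(c_1d,C_1d)$ for some $\sigma=\sigma_m$. Along this sequence the printed conditions hold, but the rate in Part II fails.
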